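\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\SNR{\mathrm{SNR}} \def\cN{\mathcal{N}} \def\cD{\mathcal{D}} \def\Ex{\mathbb{E}}
\def\bc{\mathbf{c}} \def\bd{\mathbf{d}} \def\bn{\mathbf{n}} \def\bv{\mathbf{v}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}}
\def\bA{\mathbf{A}} \def\bF{\mathbf{F}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bK{\mathbf{K}} \def\bS{\mathbf{S}} \def\bT{\mathbf{T}} \def\bSig{\boldsymbol{\Sigma}}
\def\sW{\mathsf{W}} \def\sQ{\mathsf{Q}} \def\sV{\mathsf{V}}

\begin{document}
\title{Limits of Concatenated Coding with Linear Inner Codes\\ for the AWGN Channel with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed-loop concatenated code combines an open-loop outer code with an inner code that is linear in the feedback, with gains that do not depend on the message. We study the best error exponent of all such codes on the additive white Gaussian noise (AWGN) channel with noisy output feedback and an average power constraint. The exponent is determined exactly above an explicit critical rate and within a factor of four below it. The exact value is the expression of Chance and Love, with their inner code blocklength allowed to be a real number. For fixed forward power and every rate $R$ strictly between zero and the capacity $C$, we also find the asymptotic exponent as the feedback signal-to-noise ratio $f$ grows. It is an explicit multiple of $\Delta f^{1-R/C}/\ln f$, where $\Delta$ is the (unknown) asymptotic constant of Euclidean sphere packing. The power $1-R/C$ cannot be improved by linear processing at the receiver or by message-dependent gains at the transmitter. Since nonlinear schemes attain exponents of order $f$, linear feedback loses a power of $f$ at every such rate.
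\end{abstract}

\begin{IEEEkeywords}
additive Gaussian noise channels, concatenated coding, error exponents, linear feedback, noisy feedback, sphere packing
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} open-loop code can be made to use feedback without being redesigned: each of its symbols is handed to a short linear feedback scheme, and its decoder sees a better Gaussian channel. Chance and Love \cite{CL} developed this architecture for the additive white Gaussian noise (AWGN) channel with noisy feedback and showed that it improves error exponent bounds at low rates. This paper asks how much the architecture can gain at best. Neither the structure of the inner code nor that of the outer code is fixed in advance.

Linear feedback coding goes back to Elias \cite{Elias}, Schalkwijk and Kailath \cite{SK}, and Butman \cite{Butman}. When the feedback is noisy, a linear scheme that carries a single symbol has no positive achievable rate \cite{KLW}, which is why \cite{CL} adds an outer code in the manner of Forney \cite{Forney}. Much of the later work has concerned the received signal-to-noise ratio (SNR) of the single-symbol inner code. Agrawal, Love, and Balakrishnan \cite{Agrawal} derived the Toeplitz structure conjectured in \cite{CL} using the arithmetic-geometric mean inequality. Mishra, Vasal, and Kim \cite{Mishra} optimized sequential schemes by dynamic programming. Recently, Nam, Jang, Tripathi, and Love \cite{Nam} established the globally optimal single-symbol scheme and also treated linear processing at the receiver.

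These results do not limit the reliability of concatenation. An inner code may carry many outer symbols at once and protect them unequally, as in the general linear model of Cover and Pombra \cite{CP}, and it is then no longer described by one SNR. The upper bounds on the exponent in \cite{CL} apply only to the inner code proposed there. For the same reason, the advice in \cite{CL} against using feedback above half of capacity (see also \cite{BYS}) is not a converse. Among nonlinear schemes, Kim, Lapidoth, and Weissman \cite{KLW} obtained exponents proportional to the feedback SNR by retransmission, and Ben-Yishai and Shayevitz \cite{BYS} obtained gains at high rates with modulo operations at both terminals. To our knowledge, it has not been known whether a better linear inner code could match them.

Our results, all under an average power constraint and for $0<R<C$, are the following.
\begin{itemize}
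\item We find the best exponent of closed-loop concatenation exactly above a critical rate, and within a factor of four at all rates (Theorem~\ref{th:main}). The key step shows that, for the sphere-packing exponent, it is optimal to give one common SNR to a fraction of the dimensions and to leave the others empty.
\item We bound the rate at which linear inner codes stop helping (Theorem~\ref{th:gap}). With feedback noise variance $\sigma^2$, none exceeds the open-loop sphere-packing exponent within a factor $1+\sigma^2$ of the Shannon limit. For fixed forward power and small $\sigma$, they do exceed it from the open-loop critical rate up to $C-O(\sigma^2)$.
\item For fixed forward power and growing feedback SNR $f$, we find the asymptotic exponent at every rate in terms of the sphere packing constant (Theorem~\ref{th:low}). Its order is $f^{1-R/C}/\ln f$.
\item We show that the power $1-R/C$ persists when the receiver feeds back linear combinations of its observations and the transmitter's gains depend on the message (Theorem~\ref{th:all}).
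\end{itemize}

Section II gives the model and the open-loop results that we use. Section III treats the inner code, and Section IV the exponent of the concatenated code. Section V considers low feedback noise. The longer computations are placed in the Appendix.

\section{Closed-Loop Concatenated Codes}
\subsection{System Model}
Over $L$ channel uses the receiver observes $\by=\bx+\bz$, and the transmitter observes $\by+\bn$ with unit delay. The noises $\bz\sim\cN(0,\bI)$ and $\bn\sim\cN(0,\sigma^2\bI)$, with $\sigma>0$, are independent of each other and of the message $m$, which is uniform on $\{1,\ldots,M\}$. A \emph{concatenated code} transmits
\begin{equation}
\bx=\bc_m+\bF(\bz+\bn),\qquad \Ex\|\bx\|^2\le L\rho. \label{model}
\end{equation}
The vectors $\bc_m\in\mathbb{R}^L$ and the decoder are arbitrary, and $\bF$ is any strictly lower triangular $L\times L$ matrix that does not depend on $m$. The expectation is over the message and the noises. The codes of \cite{CL} are the case in which $\bF$ is block diagonal and each block carries one outer symbol.

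Rates are in nats. Throughout,
\[
C=\tfrac12\ln(1+\rho),\qquad a=\frac1{1+\sigma^2},\qquad b=1-a,\qquad G=1+(1+\sigma^2)\rho.
\]
Given $m$, the output has law $\cN(\bc_m,\bK)$, where
\begin{equation}
\bK=(\bI+\bF)(\bI+\bF)^T+\sigma^2\bF\bF^T=a\bA\bA^T+b\bI,\qquad \bA=\bI+\bF/a. \label{K}
\end{equation}
Since $\tr\bK=L+(1+\sigma^2)\|\bF\|_F^2$, the power constraint is
\begin{equation}
\Ex\|\bc_m\|^2+\tr\bK\le L(1+\rho). \label{power}
\end{equation}

Let $E_{cat}(R)$ be the supremum of those $E$ for which concatenated codes, along some sequence of lengths $L\to\infty$, have $M\ge e^{LR-o(L)}$ and average error probability $P_e\le e^{-LE+o(L)}$. Let $E_{NoFB}(R;P)$ be the same quantity for $\bF=0$ and power $P$.

\subsection{Open-Loop Exponents}
For $s\ge0$ we always write $p=s/(1+s)$. Gallager's function for the AWGN channel with SNR $P$ \cite[Ch.~7]{Gallager} can be written as
\begin{equation}
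E_0(s,P)=\min_{0<u\le1}\Big\{\frac{pPu}{2}+\psi_s(u)\Big\},\qquad
\psi_s(u)=-\frac s2\ln u-\frac12\ln(1+s-su). \label{E0}
\end{equation}
The minimum is attained at the solution $u=u_s(P)$ of
\begin{equation}
P=\frac{1-u}{(1-p)\,u\,(1-pu)}. \label{u}
\end{equation}
This solution decreases in $P$. For $P>0$ it increases from $1/(1+P)$ to $1$ as $s$ goes from $0$ to $\infty$. Differentiation gives
\begin{equation}
\partial_PE_0=\frac{pu}{2},\qquad \partial_sE_0=-\frac12\ln u,\qquad E_0(s,0)=0. \label{der}
\end{equation}
The sphere-packing exponent is $E_{sp}(R;P)=\sup_{s\ge0}[E_0(s,P)-sR]$. Let
\[
R_1(P)=\tfrac12\ln\Big(\tfrac12+\tfrac12\sqrt{1+P^2/4}\Big),\qquad
R_2(P)=\tfrac12\ln\Big(\tfrac12+\tfrac P4+\tfrac12\sqrt{1+P^2/4}\Big).
\]
We use Shannon's lower bound \cite{Shannon,Gallager}, whose right side is continuous in $R$:
\begin{equation}
E_{NoFB}(R;P)\ge
\begin{cases}
\frac P4\big(1-\sqrt{1-e^{-2R}}\big), & R\le R_1,\\
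E_0(1,P)-R, & R_1\le R\le R_2,\\
E_{sp}(R;P), & R\ge R_2.
\end{cases}\label{shannon}
\end{equation}
It implies that, at every rate,
\begin{equation}
E_{NoFB}(R;P)\ge\tfrac14E_{sp}(R;P). \label{four}
\end{equation}
Indeed, taking $u=e^{-2R}$ in (\ref{E0}) gives $E_{sp}\le Pe^{-2R}/2$, while the first line of (\ref{shannon}) is at least $Pe^{-2R}/8$. On $[R_1,R_2]$ the lower bound is affine and $E_{sp}$ is convex, so the inequality follows from the two endpoints.

\section{The Inner Code: Attainable Superchannels}
\subsection{The Power Cost of a Superchannel}
For a real number $N\ge1$, define $\SNR(N)$ to be the positive root $P$ of
\begin{equation}
\frac{\sigma^2P}{N}+(1+P)^{1/N}=G. \label{snr}
\end{equation}
Thus $\SNR(1)=\rho$. For integer $N$ this is the optimal SNR of a single-symbol inner code of length $N$ \cite{CL,Nam}. We also write $t=1/N$ and $P_t=\SNR(1/t)$. From (\ref{snr}) and $(1+P)^t\le1+tP$,
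\begin{equation}
(1+P_t)^t\le1+\rho,\qquad \rho\le tP_t\le G/\sigma^2. \label{Pt}
\end{equation}

After the noise is whitened, a general inner code presents the outer code with parallel Gaussian channels. The first lemma limits their SNRs. Its first part is a matrix form of the mean inequality argument in \cite{Agrawal}. Its second part uses the geometric mean decomposition \cite{Horn,GMD}, whose short proof we include.

\begin{lemma}\label{le:cost}
\leavevmode
\begin{enumerate}
\item Let $\bK$ be as in (\ref{K}), and let $\bSig$ be positive semidefinite with $\tr(\bK(\bI+\bSig))\le L(1+\rho)$. Then the eigenvalues $P_1,\ldots,P_L$ of $\bSig$ satisfy
\begin{equation}
\frac{\sigma^2}{L}\sum_{i}P_i+\prod_{i}(1+P_i)^{1/L}\le G. \label{cost}
\end{equation}
\item For every integer $1\le k\le L/N$, some linear inner code turns $L$ channel uses into $k$ independent uses of an AWGN channel with SNR equal to $\SNR(N)$, within the power constraint.
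\end{enumerate}
\end{lemma}

\begin{proof}
Since $\det\bA=1$, the arithmetic-geometric mean inequality gives
\[
\tr(\bK(\bI+\bSig))=b(L+\tr\bSig)+a\tr(\bA^T(\bI+\bSig)\bA)\ge b(L+\tr\bSig)+aL\det(\bI+\bSig)^{1/L}.
\]
Dividing by $aL$ yields (\ref{cost}).

For the second part, put $P=\SNR(N)$ and $g=(1+P)^{k/L}$. Consider a quadratic form with $k$ eigenvalues $g/(1+P)$ and $L-k$ eigenvalues $g$. Its determinant is one, so it takes the value one on some unit vector. In an orthonormal basis beginning with that vector, the first Cholesky pivot is one, and the Schur complement again has determinant one. By induction, the form has matrix $\bA\bA^T$ in some orthonormal basis, with $\bA$ lower triangular and of unit diagonal.

Take $\bF=a(\bA-\bI)$. Then $\bK$ has the eigenvalue $\nu=b+ag/(1+P)$ on a $k$-dimensional subspace. Place the outer codeword in this subspace, with average energy at most $k\nu P$. The transmitted energy is at most
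\[
k\nu P+\tr\bK-L=bkP+aL(g-1)\le aL(G-1)=L\rho.\qedhere
\]
\end{proof}

When $N$ is rational, one fixed inner code of this kind can be repeated across the block.

\subsection{Optimization Over SNR Profiles}
The left side of (\ref{cost}) is concave, so unequal SNRs are cheaper than equal ones. Gallager's function is also concave in the SNR, so unequal SNRs are less reliable. The next lemma resolves this tradeoff. Define
\[
\bar E_0(s)=\sup_{0<t\le1}tE_0(s,P_t).
\]

\begin{lemma}\label{le:flat}
If $P_1,\ldots,P_L\ge0$ satisfy (\ref{cost}), then $\frac1L\sum_iE_0(s,P_i)\le\bar E_0(s)$ for every $s\ge0$.
\end{lemma}

\begin{proof}
We may assume that $s>0$ and that some $P_i$ is positive. Let $T=\frac1L\sum P_i$ and $D=\frac1L\sum\ln(1+P_i)$. The function $P/\ln(1+P)$ increases from $1$ to $\infty$, so it equals $T/D$ at a unique $\bar P>0$. Jensen's inequality gives $D\le\ln(1+T)$, and hence $\bar P\ge T$. With $t=T/\bar P\le1$ we have
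\[
T=t\bar P,\qquad D=t\ln(1+\bar P).
\]
By (\ref{cost}), $\bar P\le P_t$.

Choose $\alpha_1,\alpha_2$ so that
\[
\phi(P)=\alpha_1P+\alpha_2\ln(1+P)-E_0(s,P)
\]
satisfies $\phi(\bar P)=\phi'(\bar P)=0$. This is possible because $\bar P/(1+\bar P)\ne\ln(1+\bar P)$. We claim that $\phi\ge0$ on $[0,\infty)$.

Put $v=1/(1+P)$. Equation (\ref{u}) gives
\[
v=\frac{(1-p)u(1-pu)}{1-pu-p(1-p)u^2}=(1-p)u\sum_{j\ge0}\Big(\frac{p(1-p)u^2}{1-pu}\Big)^j,
\]
where the ratio of the series is at most $p<1$ for $0\le u\le1$. Thus $v$ is a nonlinear power series in $u$ with nonnegative coefficients. It is increasing and strictly convex, so $u$ is a strictly concave function of $v$. By (\ref{der}),
\[
\phi'(P)=\alpha_1+\alpha_2v-pu/2
\]
is a strictly convex function of $v$. It vanishes at $\bar P$ and, by Rolle's theorem and $\phi(0)=0$, at some $P'\in(0,\bar P)$. It is therefore positive on $[0,P')$, negative on $(P',\bar P)$, and positive on $(\bar P,\infty)$. Since $\phi(0)=\phi(\bar P)=0$, the claim follows.

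Averaging the inequalities $\phi(P_i)\ge0$ gives
\[
\frac1L\sum_iE_0(s,P_i)\le\alpha_1T+\alpha_2D=tE_0(s,\bar P)\le tE_0(s,P_t).\qedhere
\]
\end{proof}

\section{The Error Exponent of the Concatenated Code}
\subsection{Upper and Lower Bounds}
With all suprema taken over real $N\ge1$, define
\[
E^*(R)=\sup_N\frac{E_{NoFB}(NR;\SNR(N))}{N},\qquad
\bar E(R)=\sup_N\frac{E_{sp}(NR;\SNR(N))}{N},\qquad
R_c=\sup_N\frac{R_2(\SNR(N))}{N}.
\]
The first expression, restricted to integer $N$, is the exponent proposed in \cite{CL} with the inner SNR optimized.

\begin{theorem}\label{th:main}
For all $\rho,\sigma>0$ we have $R_c<C$, and
\[
E_{cat}(R)=E^*(R)=\bar E(R)\qquad\text{for }R_c\le R<C.
\]
At every rate $0<R<C$,
\[
\tfrac14\bar E(R)\le E^*(R)\le E_{cat}(R)\le\bar E(R).
\]
\end{theorem}

The upper bound uses the sphere-packing method for parallel Gaussian channels \cite{Ebert,Gallager}, in the tilted-measure form of Augustin (see \cite{Nakiboglu}). Here the channels change with $L$, so we give a proof that is uniform over them. We begin with the usual change of measure.

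\begin{lemma}\label{le:change}
Let $\sW,\sQ,\sV$ be nondegenerate Gaussian laws on $\mathbb{R}^L$ and let $\cD\subset\mathbb{R}^L$ be measurable, all depending on $L$. Suppose that $\ln(d\sV/d\sW)$ and $\ln(d\sV/d\sQ)$ have variance $O(L)$ under $\sV$. If $\sQ(\cD)\le e^{-LR+o(L)}$ and $D(\sV\|\sQ)\le LR'+o(L)$ with $R'<R$, then $\sW(\cD^c)\ge e^{-D(\sV\|\sW)-o(L)}$.
\end{lemma}

\begin{proof}
Let $\mathcal{T}$ be the set where both log-likelihood ratios are within $L^{2/3}$ of their means. Chebyshev's inequality gives $\sV(\mathcal{T})\to1$. Also $\sV(\cD\cap\mathcal{T})\le e^{LR'+o(L)}\sQ(\cD)\to0$. Hence $\sV(\cD^c\cap\mathcal{T})\to1$, and on this set $d\sW/d\sV\ge e^{-D(\sV\|\sW)-L^{2/3}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Applying the second part of Lemma~\ref{le:cost} to outer codes of length $k$, with $L=\lceil Nk\rceil$, gives $E_{cat}\ge E^*$. By (\ref{four}), $E^*\ge\bar E/4$. If $R\ge R_c$, then $NR\ge R_2(\SNR(N))$ for every $N$, so $E^*\ge\bar E$ by (\ref{shannon}). By (\ref{Pt}), the continuous function $tR_2(P_t)$ is smaller than $\frac t2\ln(1+P_t)\le C$ and tends to zero as $t\to0$. Thus $R_c<C$.

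It remains to prove $E_{cat}\le\bar E$. Take any sequence of concatenated codes of rate $R$, with decoding regions $\cD_m$. Fix $R'\in(0,R)$ and put $s_1=G/(\sigma^2R')$. Rotate the output so that $\bK=\diag(\nu_i)$, where $\nu_i\ge b$. Let $\Pi=\Ex\|\bc_m\|^2\le L\rho$. We may assume $\Pi>0$, since otherwise the output is independent of the message.

\emph{Reference measures.} For $s\ge0$ and $\omega\ge\min_i\nu_i$, put $u_i=\min(1,\nu_i/\omega)$, and let $P_i$ correspond to $u_i$ in (\ref{u}). The sum $\sum\nu_iP_i$ is continuous in $(s,\omega)$ and increases strictly from $0$ to $\infty$ in $\omega$. Hence the equation
\[
\sum_i\nu_iP_i=\Pi
\]
defines a continuous function $\omega(s)$. Since $\nu_iP_i\ge\omega-\nu_i$, we have $\omega(s)\le\min_i\nu_i+L\rho$. By (\ref{power}), Lemma~\ref{le:cost} applies to $\bSig=\diag(P_i)$ at $\omega=\omega(s)$. Lemma~\ref{le:flat} then gives
\begin{equation}
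\sum_iE_0(s,P_i)\le L\bar E_0(s). \label{sumE0}
\end{equation}

Let $\sQ_{s,\omega}=\cN(0,\diag(\theta_i))$ with $\theta_i=\nu_i+(1+s)(\omega-\nu_i)^+$, and put $\sQ_s=\sQ_{s,\omega(s)}$. For $s\le s_1$, rounding $s$ and $\omega(s)$ up to multiples of $L^{-2}$ increases every $\theta_i$ by a factor $1+O(1/L)$. Thus each $\sQ_s$ is at most a constant times one of $O(L^5)$ probability measures. If $\bar\sQ$ is the average of these measures, then $\sQ_s\le O(L^5)\bar\sQ$ for all $s\in[0,s_1]$.

\emph{Choice of a message.} At least a fraction $1/(L\rho+1)$ of the messages have $\|\bc_m\|^2\le\Pi+1$. Also $\sum_m\bar\sQ(\cD_m)\le1$. By Markov's inequality, one of these messages, with output law $\sW=\cN(\bc,\bK)$ and decoding region $\cD$, satisfies
\begin{equation}
\sW(\cD^c)\le e^{o(L)}P_e,\qquad \sup_{s\le s_1}\sQ_s(\cD)\le e^{-LR+o(L)}. \label{pick}
\end{equation}

\emph{Tilting.} Let $\sV_s$ have density proportional to $\sW^{1-p}\sQ_s^{\,p}$, and write $\omega=\omega(s)$. Since $(1-p)\theta_i+p\nu_i=\max(\omega,\nu_i)$, a Gaussian integral gives
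\begin{align}
D(\sV_s\|\sW)+sD(\sV_s\|\sQ_s)&=-(1+s)\ln\int\sW^{1-p}\sQ_s^{\,p}
=\sum_i\Big[\frac{p\,c_i^2}{2\max(\omega,\nu_i)}+\psi_s(u_i)\Big]\nonumber\\
&\le\frac{p(\Pi+1)}{2\omega}+\sum_i\psi_s(u_i)\le L\bar E_0(s)+\frac1{2b}. \label{tilt}
\end{align}
The last step uses $\Pi/\omega=\sum P_iu_i$, (\ref{E0}), and (\ref{sumE0}).

By (\ref{der}) and (\ref{Pt}), $\bar E_0(s)\le G/(2\sigma^2)$. Thus (\ref{tilt}) gives $D(\sV_{s_1}\|\sQ_{s_1})<LR'$ for large $L$. If $D(\sV_0\|\sQ_0)\le LR'$, choose $s=0$, for which $\sV_0=\sW$. Otherwise, use continuity to choose $s\in(0,s_1)$ with $D(\sV_s\|\sQ_s)=LR'$. Exchanging two suprema shows that $\bar E(R')=\sup_s[\bar E_0(s)-sR']$. In both cases, therefore,
\[
D(\sV_s\|\sQ_s)\le LR',\qquad D(\sV_s\|\sW)\le L\bar E(R')+\frac1{2b}.
\]

Under $\sV_s$ the coordinates are independent, with means $m_i$ between $0$ and $c_i$ and variances $\tau_i\le(1+s)\nu_i$. The variance of $\ln(d\sW/d\sQ_s)$ is
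\[
\sum_i\Big[\frac{\tau_i^2}{2}\Big(\frac1{\nu_i}-\frac1{\theta_i}\Big)^2+\tau_i\Big(\frac{c_i-m_i}{\nu_i}+\frac{m_i}{\theta_i}\Big)^2\Big]
\le\frac{(1+s_1)^2L}{2}+\frac{(1+s_1)(\Pi+1)}{b}=O(L).
\]
Up to additive constants, the two log-likelihood ratios in Lemma~\ref{le:change} are $-p$ and $1-p$ times this one. That lemma and (\ref{pick}) give $P_e\ge e^{-L\bar E(R')-o(L)}$. Finally, $\bar E$ is finite and convex on $(0,\infty)$, hence continuous, and we let $R'\uparrow R$.
\end{proof}

\subsection{Rates at Which Feedback Helps}
Let $\Gamma=\rho/(e^{2R}-1)$ be the factor by which the power exceeds the Shannon limit for rate $R$.

\begin{theorem}\label{th:gap}
Let $0<R<C$.
\begin{enumerate}
\item If $\Gamma\le1+\sigma^2$, then $E_{cat}(R)\le E_{sp}(R;\rho)$.
\item If $R>R_2(\rho)$ and $\Gamma>1+\sigma^2(1+\rho)(1+\rho/2)$, then $E_{cat}(R)>E_{sp}(R;\rho)$.
\end{enumerate}
\end{theorem}

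The proof is in Appendix A. Above $R_2(\rho)$, open-loop codes attain $E_{sp}(R;\rho)$, so there the first part says that no linear inner code improves the exponent. The two thresholds on $\Gamma$ coincide as $\rho\to0$. For an example, take $\rho=1$ and $\sigma^2=0.01$. Concatenation then has a larger exponent than every open-loop code for $0.39C\le R\le0.978C$, and it gives no gain for $R\ge0.993C$.

For fixed $\rho$ and small $\sigma$, there is a strict gain on most of the interval $[R_c,C)$ where Theorem~\ref{th:main} is exact. To see this, consider the terms $tR_2(P_t)$ that define $R_c$. By (\ref{Pt}), those with $t\le C/\ln\sigma^{-2}$ are at most $C/2+o(1)$. The others fall short of $C$ by at least $t\inf_{P\ge\rho}[\frac12\ln(1+P)-R_2(P)]$, and this infimum is positive. Thus $C-R_c$ is at least of order $1/\ln\sigma^{-2}$, while the part without gain has width $O(\sigma^2)$.

\section{Asymptotic Performance at Low Feedback Noise}
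\subsection{Concatenated Codes}
We now fix $\rho$ and $R$ and let $\sigma\to0$. The SNR of the feedback link is $f=(1+\rho)/\sigma^2$. Let $\delta_k$ be the largest density of a packing of equal balls in $\mathbb{R}^k$, and put
\[
\Delta=\limsup_{k\to\infty}\delta_k^{2/k}.
\]
The greedy bound $\delta_k\ge2^{-k}$ and the bound $\delta_k\le2^{-(0.599+o(1))k}$ of \cite{KL} give $1/4\le\Delta<0.44$.

\begin{theorem}\label{th:low}
Fix $\rho>0$ and $0<R<C$. As $\sigma\to0$,
\begin{equation}
E_{cat}(R)\sim E^*(R)\sim\frac{\Delta\,C}{\ln f}\Big(\frac{(C-R)f}{eR}\Big)^{1-R/C}. \label{law}
\end{equation}
This is attained asymptotically with $N\sim(\ln f)/(2C)$.
\end{theorem}

Thus the inner codes of Lemma~\ref{le:cost} are asymptotically optimal at every rate, and to first order $N$ can be chosen independently of the rate. Evaluating the constant in (\ref{law}) at any one rate is equivalent to finding $\Delta$.

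\begin{proof}
Put $f_0=G/\sigma^2$ and $r_0=2R/\ln G$, so that $f_0\sim f$ and $r_0=R/C+O(\sigma^2)$. The function
\[
w(P)=P^{1-r_0}e^{-r_0P/f_0}
\]
has its maximum $w_*=(P_*/e)^{1-r_0}$ at $P_*=f_0(1-r_0)/r_0$. The right side of (\ref{law}) is asymptotic to $\Delta Cw_*/\ln f$.

For small $\sigma$ we have $P_*>\rho$, so $P_t=P_*$ for some $t<1$. Equation (\ref{snr}) reads
\[
t\ln(1+P_*)=\ln G+\ln(1-tP_*/f_0).
\]
It follows that $t\to0$. Since $P_*/f_0$ is bounded,
\[
t\sim\frac{2C}{\ln f},\qquad \frac{\ln G}{t}=\ln(1+P_*)+\frac{P_*}{f_0}+o(1).
\]
Consequently $\mu=\Delta P_*e^{-2R/t}$ satisfies $\mu\sim\Delta w_*\to\infty$.

Choose dimensions $k$ along which $\delta_k^{2/k}\to\Delta$, and periodic packings of density at least $\delta_k/2$ by balls of radius $\sqrt{k\mu}$. By averaging, some translate has at least $\frac12\delta_k(P_*/\mu)^{k/2}=e^{kR/t-o(k)}$ centers within distance $\sqrt{kP_*}$ of the origin. Use these centers as an outer code. An error requires noise of squared norm at least $k\mu$, which has probability at most $e^{-k(\mu-1-\ln\mu)/2}$. Hence
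\begin{equation}
E_{cat}(R)\ge E^*(R)\ge\frac t2(\mu-1-\ln\mu)\sim\frac{\Delta Cw_*}{\ln f}. \label{lowach}
\end{equation}
The matching upper bound on $E_{cat}$ is proved in Appendix B.
\end{proof}

\subsection{Linear Processing at Both Terminals}
We next enlarge the class in two ways. The receiver feeds back $\bH\by$, where $\bH$ is any lower triangular matrix, and the transmitter's gains may depend on the message:
\begin{equation}
\bx=\bc_m+\bF_m(\bH\by+\bn),\qquad \Ex\|\bx\|^2\le L\rho,\qquad \Ex\|\bH\by\|^2\le L\sigma^2f. \label{general}
\end{equation}
Each $\bF_m$ is strictly lower triangular. Let $E_{lin}(R;f)$ be the best exponent in this class. Rescaling $\bH$ and the $\bF_m$ shows that it does not depend on $\sigma$ once $f$ is given. Equation (\ref{model}) can be written as $\bx=(\bI+\bF)^{-1}(\bc_m+\bF(\by+\bn))$, so the class contains all concatenated codes with $\sigma^2=(1+\rho)/f$.

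\begin{theorem}\label{th:all}
Fix $\rho>0$ and $0<R<C$. As $f\to\infty$, we have $E_{lin}(R;f)=O\big((f\ln f)^{1-R/C}\big)$. Consequently,
\[
\lim_{f\to\infty}\frac{\ln E_{lin}(R;f)}{\ln f}=1-\frac RC.
\]
\end{theorem}

\begin{proof}
Given $m$, the output is Gaussian with covariance
\[
\bK_m=\bT_m^{-1}(\bI+\sigma^2\bF_m\bF_m^T)\bT_m^{-T},\qquad \bT_m=\bI-\bF_m\bH.
\]
Since $\det\bT_m=1$, we have $\det\bK_m\ge1$. For any $\bv$, the quantity $\bv^T\bK_m^{-1}\bv$ is the least value of $\|\bv_1\|^2+\|\bv_2\|^2$ subject to $\bv_1+\sigma\bF_m\bv_2=\bT_m\bv$. Taking $\bv_1=\bv$ and $\bv_2=-\bH\bv/\sigma$ gives a matrix form of the Elias--Butman bound \cite{Elias,Butman}:
\[
\bK_m^{-1}\preceq\bI+\bH^T\bH/\sigma^2.
\]
Let $\bS=\Ex[\by\by^T]$, averaged over messages, and put $f_1=1+\rho+f$. Then $\tr\bS\le L(1+\rho)$, so $\ln\det\bS\le2LC$. Also $\tr(\bK_m^{-1}\bS)\le Lf_1$ for every $m$.

Multiply the output by $\bS^{-1/2}$. Write $\bar\by_m$ for its new conditional mean and $\nu_{m,i}$ for the eigenvalues of its new conditional covariance. With $\varphi(\nu)=\nu-1-\ln\nu\ge0$,
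\[
\Ex\Big[\|\bar\by_m\|^2+\sum_i\varphi(\nu_{m,i})\Big]=\ln\det\bS-\Ex\ln\det\bK_m\le2LC.
\]
Fix $0<\epsilon<R$, and put
\[
r=\frac{R-\epsilon}{C},\qquad \theta=\frac1r,\qquad \mu=e\theta\Big(\frac{f_1}{\epsilon}\Big)^{1-r},\qquad \sQ=\cN(0,\theta\bI).
\]
Both $\theta$ and $\mu$ exceed one. As in (\ref{pick}), Markov's inequality provides a message with $\sW(\cD^c)\le e^{o(L)}P_e$, $\sQ(\cD)\le e^{-LR+o(L)}$, and
\begin{equation}
\|\bar\by\|^2+\sum_i\varphi(\nu_i)\le2LC+1,\qquad \sum_i\frac1{\nu_i}\le Lf_1. \label{budgets}
\end{equation}
Rotate so that $\sW=\cN(\bar\by,\diag(\nu_i))$, and let $\sV=\cN(\bar\by,\diag(\tau_i))$ with $\tau_i=\min(\mu\nu_i,\theta)$.

If $\nu_i\le\theta$, then $1\le\tau_i/\nu_i\le\mu$, so $\varphi(\tau_i/\nu_i)\le\mu$. Otherwise $\varphi(\tau_i/\nu_i)\le\varphi(1/\nu_i)\le\varphi(\nu_i)$. Hence
\[
D(\sV\|\sW)=\tfrac12\sum_i\varphi(\tau_i/\nu_i)\le L(\mu/2+C)+\tfrac12.
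\]
For every $\nu>0$,
\[
\ln\frac{\theta}{\mu\nu}=-1+r\ln\frac1\nu+(1-r)\ln\frac{\epsilon}{f_1\nu}\le r\varphi(\nu)+\frac{\epsilon}{f_1\nu},
\]
and the right side is positive. Since $\varphi(x)\le-\ln x$ for $x\le1$, (\ref{budgets}) gives
\[
2D(\sV\|\sQ)=r\|\bar\by\|^2+\sum_i\varphi(\tau_i/\theta)\le r(2LC+1)+\epsilon L\le L(2R-\epsilon)+1.
\]
The two variances in Lemma~\ref{le:change} are at most $L\mu^2/2$ and $L/2+\|\bar\by\|^2$, respectively. That lemma yields
\[
E_{lin}(R;f)\le C+\frac\mu2=C+\frac{eC}{2(R-\epsilon)}\Big(\frac{1+\rho+f}{\epsilon}\Big)^{1-(R-\epsilon)/C}.
\]
Taking $\epsilon=1/\ln f$ proves the upper bound. The limit follows from (\ref{lowach}).
\end{proof}

Under the same power constraint and with plain output feedback, retransmission as in \cite{KLW} attains an exponent of at least a constant times $f$ at every $R<C$. Appendix C recalls the argument. Every scheme of the form (\ref{general}) therefore falls short of the best exponent by a factor of at least $f^{R/C-o(1)}$.

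\section{Conclusions}
Above the rate $R_c$, the best closed-loop concatenated code has a simple form. Its inner code reduces the noise equally in a fraction $1/N$ of the dimensions, and its outer code is an ordinary AWGN code on those dimensions. The same form is within a factor of four of optimal at all rates, and it is asymptotically optimal at each rate as the feedback noise vanishes. In that limit the exponent of linear feedback grows only as $f^{1-R/C+o(1)}$, so nonlinear use of the feedback is necessary for an exponent of order $f$ at a positive rate. We have not determined $E_{cat}(R)$ exactly for $R<R_c$ at fixed $\sigma$, nor the logarithmic factor for the larger class (\ref{general}).

\appendices
\section{Proof of Theorem~\ref{th:gap}}
Let $H(t)=tE_{sp}(R/t;P_t)$. This is continuous on $(0,1]$, with $\sup H=\bar E(R)$ and $H(1)=E_{sp}(R;\rho)$. Consider a point where $H(t)>0$, and write $P=P_t$, $\xi=\ln(1+P)$, and $g=(1+P)^t$. By (\ref{der}), the maximizing $s>0$ is the unique solution of $u_s(P)=e^{-2R/t}$, and it depends smoothly on $t$. Thus
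\[
H'(t)=E_0(s,P)+t\,\frac{dP_t}{dt}\,\partial_PE_0(s,P).
\]
Write $u=u_s(P)$, and define
\[
J=\int_0^P\Big(\frac{u_s(P')}{u}-1\Big)dP',\qquad
J_0=\int_0^P\Big(\frac{1+P}{1+P'}-1\Big)dP'=(1+P)\xi-P.
\]
By (\ref{der}), $E_0=\frac{pu}2(P+J)$. Differentiating (\ref{snr}) gives $-t\,dP_t/dt=P+J_0/(1+\sigma^2(1+P)/g)$. Hence
\begin{equation}
H'(t)=\frac{pu}{2}\Big[J-\frac{J_0}{1+\sigma^2(1+P)/g}\Big]. \label{Hprime}
\end{equation}

To compare $J$ with $J_0$, keep $s$ fixed and let $\chi(\xi')=-\ln u_s(P')$, where $\xi'=\ln(1+P')$. Differentiating (\ref{u}) gives
\[
\chi'(\xi')=\Big(1+\frac{h(P')^2-1}{1+P'}\Big)^{-1},\qquad h(P')=\frac1{1-p\,u_s(P')}.
\]
Since $h>1$ is decreasing, $\chi$ is convex, with $\chi(0)=0$. Put $r=\chi(\xi)/\xi=2R/\ln g$ and $\lambda=\chi'(\xi)<1$. For $0\le\eta\le\xi$, convexity gives
\[
r\eta\le\chi(\xi)-\chi(\xi-\eta)\le\lambda\eta.
\]
With $\eta=\xi-\xi'$, the integrands of $J$ and $J_0$ are $e^{\chi(\xi)-\chi(\xi-\eta)}-1$ and $e^\eta-1$. For $0<\gamma<1$, concavity of $y^\gamma$ shows that $(e^{\gamma\eta}-1)/(e^\eta-1)$ decreases in $\eta$ and is at most $\gamma$. Therefore
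\begin{equation}
\frac{e^{r\xi}-1}{e^\xi-1}\le\frac{J}{J_0}\le\lambda. \label{JJ}
\end{equation}

\emph{Part 1.} By (\ref{Pt}), $g\le1+\rho$, $r\ge R/C$, and $\xi\ge2C$. The left inequality of (\ref{JJ}) gives
\[
\frac{J_0/J-1}{1+P}\le\frac{1-e^{-(1-r)\xi}}{e^{r\xi}-1}.
\]
The right side decreases in $r$. It also decreases in $\xi$, as is seen by dividing its numerator and denominator by $\xi$. It is thus at most its value at $r=R/C$ and $\xi=2C$, which is $(\Gamma-1)/(1+\rho)$. If $\Gamma\le1+\sigma^2$, this is at most $\sigma^2/g$, and (\ref{Hprime}) gives $H'\ge0$ wherever $H>0$. Hence $H$ is nondecreasing, and $E_{cat}(R)\le\bar E(R)=H(1)$.

\emph{Part 2.} At $t=1$ we have $P=\rho$, $g=1+\rho$, and $u=e^{-2R}$. With $h=h(\rho)$, equation (\ref{u}) gives
\[
\Gamma=\frac{h}{1-p}=h^2+\rho(h-1)\le1+(h^2-1)(1+\rho/2).
\]
The hypothesis on $\Gamma$ and the right inequality of (\ref{JJ}) imply
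\[
\frac{J_0}{J}-1\ge\frac{h^2-1}{1+\rho}>\sigma^2.
\]
So $H'(1)<0$. For $t$ slightly below one we have both $H(t)>H(1)$ and $R/t>R_2(P_t)$. By (\ref{shannon}), $E_{cat}(R)\ge E^*(R)\ge H(t)>E_{sp}(R;\rho)$. \qed

\section{Upper Bound in Theorem~\ref{th:low}}
We first relate finite packings to $\delta_k$ by a standard deletion argument.

\begin{lemma}\label{le:pack}
Let $X\subset\mathbb{R}^k$ be finite, with pairwise distances at least $2\ell$. Suppose that a bounded measurable set $\Omega$ contains the ball of radius $2\ell$ about each point of $X$. Then $|X|\le e\,\delta_k\,\mathrm{vol}(\Omega)/\mathrm{vol}(B_\ell)$, where $B_\ell$ is a ball of radius $\ell$.
\end{lemma}

\begin{proof}
For a large integer $j$, place $j$ independent uniform translates of $(X,\Omega)$ in a cubic torus of volume $j\,\mathrm{vol}(\Omega)$. Delete every point that lies in another copy's translate of $\Omega$. Each point survives with probability $(1-1/j)^{j-1}\ge1/e$. The survivors are the centers of a periodic packing by balls of radius $\ell$, whose expected density is at least $|X|\,\mathrm{vol}(B_\ell)/(e\,\mathrm{vol}(\Omega))$.
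\end{proof}

We keep the notation $f_0,r_0,w,w_*$ of Section V. Fix $0<\eta<1/4$, then take $\sigma$ small, and then take $L$ large. The symbol $o_\sigma(1)$ denotes a quantity that tends to zero with $\sigma$, uniformly in large $L$. Write $E=E_{cat}(R)$. It is finite by Theorem~\ref{th:main}, and it is at least $\Delta Cw_*/(2\ln f)$ by (\ref{lowach}). Take a sequence of codes of rate $R$ with exponent at least $(1-\eta)E$.

Whiten the output and rotate it so that the codewords $\bd_m$ have second moment matrix $\diag(P_i)$. By (\ref{power}), Lemma~\ref{le:cost} applies to $\bSig=\bK^{-1/2}\Ex[\bc_m\bc_m^T]\bK^{-1/2}$, whose eigenvalues are the $P_i$. Using $\ln(G-x)\le\ln G-x/G$ in (\ref{cost}) gives
\begin{equation}
\sum_i\big[\ln(1+P_i)+P_i/f_0\big]\le L\ln G. \label{linear}
\end{equation}

\emph{Removing weak coordinates.} Put $\tau=w_*/\ln f$, so that $\ln\tau\sim(1-R/C)\ln f$. Let $I=\{i:P_i>\tau\}$ and $k=|I|$. Since $P/\ln(1+P)$ is increasing, (\ref{linear}) gives
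\begin{equation}
k\le\frac{L\ln G}{\ln(1+\tau)},\qquad
\sum_{i\notin I}P_i\le\frac{\tau L\ln G}{\ln(1+\tau)}=o_\sigma(1)\,LE. \label{weak}
\end{equation}
By Markov's inequality, at least a fraction $\eta/(1+\eta)-\eta/2\ge\eta/4$ of the messages have conditional error probability at most $4P_e/\eta$ and satisfy
\[
\sum_{i\in I}\frac{d_{m,i}^2}{P_i}\le(1+\eta)k,\qquad
\sum_{i\notin I}d_{m,i}^2\le\frac4\eta\sum_{i\notin I}P_i.
\]
If two codewords are at distance $d$, one of them has conditional error probability at least $\Pr\{\cN(0,1)>d/2\}$. Any two retained codewords therefore have $(d/2)^2\ge2L(1-\eta)E-o(L)$. By (\ref{weak}), their projections onto the coordinates in $I$ are at distance at least $2\ell$, where
\[
\ell^2=2L(1-2\eta)E.
\]
In particular $k\ge1$. Put $\mu=\ell^2/k$. By (\ref{weak}) and the lower bound on $E$, the ratio $w_*/\mu$ is bounded by a constant that depends only on $R$ and $\rho$.

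\emph{Counting codewords.} The Cauchy--Schwarz inequality $(x+y)^2/(\alpha+\beta)\le x^2/\alpha+y^2/\beta$ shows that the balls of radius $2\ell$ about the projected codewords lie in the ellipsoid with squared semi-axes
\[
k\big[(1+\eta)^2P_i+4(1+1/\eta)\mu\big],\qquad i\in I.
\]
For all $k$, $\delta_k$ is at most $((1+\eta)\Delta)^{k/2}$ times a constant depending on $\eta$. Lemma~\ref{le:pack} therefore gives
\begin{equation}
2LR-o(L)\le\sum_{i\in I}\ln\Big(\frac{\Delta'P_i}{\mu}+\kappa\Big),\qquad
\Delta'=(1+\eta)^3\Delta,\quad \kappa=4(1+\eta)(1+1/\eta)\Delta. \label{count}
\end{equation}
By Jensen's inequality and (\ref{linear}), the sum is at most $k\ln(\kappa+\Delta'f_0L\ln G/\ell^2)$, and this logarithm does not depend on $L$. Thus $L=O(k)$ for fixed $\sigma$, and the $o(L)$ term is $o(k)$.

Subtract from (\ref{count}) the inequality (\ref{linear}), restricted to $I$ and multiplied by $r_0$. Since $r_0\ln G=2R$, for large $L$ we obtain
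\begin{equation}
\frac1k\sum_{i\in I}\ln\Psi_i\ge-\eta,\qquad \Psi_i=\frac{\Delta'w(P_i)}{\mu}+\kappa\tau^{-r_0}. \label{Psi}
\end{equation}

\emph{Bounding $\mu$ and $k$.} Some $\Psi_i$ is at least $e^{-\eta}$, and $\kappa\tau^{-r_0}=o_\sigma(1)$. For small $\sigma$, therefore,
\[
\mu\le e^{2\eta}\Delta'w_*.
\]
Next, all the $\Psi_i$ are bounded above by a constant independent of $\sigma$. If $P_i\le f^{1-\eta}$, then $w(P_i)/w_*=o_\sigma(1)$, and hence $\Psi_i=o_\sigma(1)$, uniformly in $i$. By (\ref{Psi}), such indices form at most a fraction $\eta$ of $I$ when $\sigma$ is small. Each of the other indices contributes at least $(1-\eta)\ln f$ to (\ref{linear}), so
\[
k\le\frac{L\ln G}{(1-\eta)^2\ln f}.
\]
Multiplying these two bounds gives
\[
E=\frac{k\mu}{2L(1-2\eta)}\le\frac{e^{2\eta}(1+\eta)^3}{(1-2\eta)(1-\eta)^2}\cdot\frac{\Delta w_*\ln G}{2\ln f}.
\]
Since $\ln G\to2C$, letting $\sigma\to0$ and then $\eta\to0$ completes the proof. \qed

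\section{The Nonlinear Benchmark}
The following is a version of the retransmission idea of \cite{KLW}. Let $R<R'<C$, $M=\lceil e^{LR}\rceil$, and $k=\lceil LR/R'\rceil$. In the first $k$ channel uses, send one of $M$ independent codewords that are uniform on the sphere of radius $\sqrt{k\rho}$. With probability tending to one, the true codeword has $\by^T\bc_m/k=\rho+o(1)$. By a union bound over spherical caps, all other codewords then have
\[
\by^T\bc_{m'}/k\le\sqrt{\rho(1+\rho)(1-e^{-2R'})}+o(1),
\]
again with probability tending to one, and the square root is smaller than $\rho$. So there are codebooks and a $\delta>0$, independent of $\sigma$, for which $\by$ lies at depth at least $2\delta\sqrt k$ in the correct nearest-neighbor region with probability tending to one.

The transmitter raises an alarm unless $\by+\bn$ lies at depth greater than $\delta\sqrt k$ in that region. For $\sigma<\delta$, the alarm probability tends to zero. For the remaining $L-k$ uses, a greedy packing provides $M+1$ points, including zero, with pairwise distances at least $2\sqrt L/\sigma$ and energies $O(L)$ for fixed $\sigma$. The transmitter sends the point assigned to $m$ after an alarm, and zero otherwise. The expected energy is $k\rho+o(L)\le L\rho$.

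The receiver decodes the second block to the nearest point, and it uses the first block if that point is zero. An error requires either $\|\bn\|^2\ge\delta^2k$ in the first block or $\|\bz\|^2\ge L/\sigma^2$ in the second. For small $\sigma$, both events have probability at most $e^{-cL/\sigma^2}$, where $c>0$ depends only on $R$, $R'$, and $\rho$.

\begin{thebibliography}{99}
\bibitem{CL} Z. Chance and D. J. Love, ``Concatenated coding for the AWGN channel with noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, pp. 6633--6649, 2011; arXiv:0909.0105.
\bibitem{Elias} P. Elias, ``Networks of Gaussian channels with applications to feedback systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, no. 3, pp. 493--501, 1967.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, pp. 172--182, 1966.
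\bibitem{Butman} S. Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, no. 3, pp. 392--400, 1969.
\bibitem{KLW} Y.-H. Kim, A. Lapidoth, and T. Weissman, ``The Gaussian channel with noisy feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.
\bibitem{Forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{Agrawal} M. Agrawal, D. J. Love, and V. Balakrishnan, ``An iteratively optimized linear coding scheme for correlated Gaussian channels with noisy feedback,'' in \emph{Proc. Allerton Conf.}, 2011, pp. 1012--1018.
\bibitem{Mishra} R. K. Mishra, D. Vasal, and H. Kim, ``Linear coding for AWGN channels with noisy output feedback via dynamic programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 8, pp. 4889--4906, 2023.
\bibitem{Nam} H. Nam, J. Jang, V. Tripathi, and D. J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118, 2026.
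\bibitem{CP} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 37--43, 1989.
\bibitem{BYS} A. Ben-Yishai and O. Shayevitz, ``Interactive schemes for the AWGN channel with noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017; arXiv:1509.03085.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, pp. 611--656, 1959.
\bibitem{Horn} A. Horn, ``On the eigenvalues of a matrix with prescribed singular values,'' \emph{Proc. Amer. Math. Soc.}, vol. 5, pp. 4--7, 1954.
\bibitem{GMD} Y. Jiang, W. W. Hager, and J. Li, ``The geometric mean decomposition,'' \emph{Linear Algebra Appl.}, vol. 396, pp. 373--384, 2005.
\bibitem{Ebert} P. M. Ebert, ``Error bounds for parallel communication channels,'' MIT Research Laboratory of Electronics, Tech. Rep. 448, 1966.
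\bibitem{Nakiboglu} B. Nakibo\u{g}lu, ``The sphere packing bound for memoryless channels,'' \emph{Probl. Inf. Transm.}, vol. 56, no. 3, 2020.
\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol. 14, no. 1, 1978.
\end{thebibliography}
\end{document}
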